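# An Elementary Proof of the Uniform-in-Bandwidth Limit Law for Nearest-Neighbor Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Ouadah's limit law in probability for the sup-norm of the random error of the univariate *nearest-neighbor* density estimator. As in the original theorem, the density is continuous and positive near a compact interval, and the result is uniform over bandwidths in $[a_n,b_n]$, where $b_n\to0$ and $na_n/\log n\to\infty$. A single supermartingale gives the sharp upper bound at all locations at once. No functional limit law, strong approximation or chaining argument is used.

*AMS Classification:* 62G07, 62G20, 62G30, 60G42, 60G50.

*Keywords and phrases:* Nearest-neighbor estimator, uniformity in bandwidth, spacings, reflected random walk, convergence in probability.

## 1 Introduction and Result

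This note deals with the random error of the nearest-neighbor [NN] estimator of a density on the real line (see Fix and Hodges [8], and Loftsgaarden and Quesenberry [12]). Consider independent and identically distributed [iid] real random variables [rv's] $X_1,X_2,\dots$ with distribution function [df] $\mathbb F$, and write $\mathbb F_n$ for the empirical df of the first $n$ of them. Fix $I:=[C,D]$ and $J:=[A,B]$, where $-\infty<A<C<D<B<\infty$. The only assumption on $\mathbb F$ is the following.

(H) On $J$, the df $\mathbb F$ has a continuous and strictly positive derivative $f$.

For a bandwidth $\lambda>0$, the empirical and theoretical NN radii at $x$ are

$$
\begin{aligned}
R_{n,\lambda}(x)&:=\inf\{h>0:\mathbb F_n(x+h)-\mathbb F_n(x)\ge\lambda\},\\
R_{\lambda}(x)&:=\inf\{h>0:\mathbb F(x+h)-\mathbb F(x)\ge\lambda\}.
\end{aligned}\tag{1}
$$

With $\inf\emptyset=\infty$ and $\lambda/\infty=0$, the NN estimator and its centering are

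$$
f_{n,\lambda}(x):=\frac{\lambda}{R_{n,\lambda}(x)}\qquad\text{and}\qquad M_\lambda(x):=\frac{\lambda}{R_\lambda(x)}.\tag{2}
$$

Write $\log_+u:=\log(u\vee e)$. We give a new proof of the following result, which is Theorem 1 of Ouadah [16].

**Theorem 1** *Assume (H), and let $\mathcal H_n:=[a_n,b_n]$, where the constants $0<a_n\le b_n\le1$ satisfy*

$$
b_n\to0\qquad\text{and}\qquad na_n/\log n\to\infty.\tag{3}
$$

*For either choice of sign, as $n\to\infty$,*

$$
\sup_{\lambda\in\mathcal H_n}\left|\left\{\frac{n\lambda}{2\log_+(1/\lambda)}\right\}^{1/2}\sup_{x\in I}\pm\left\{\frac{f_{n,\lambda}(x)-M_\lambda(x)}{f(x)}\right\}-1\right|=o_{\mathbb P}(1).\tag{4}
$$

**Remark 1** The following complements, also stated in [16], come with the proof.

1° Taking the larger of the two suprema over $x$ gives (4) for the absolute error.

2° The endpoints of $\mathcal H_n$ may be random, provided that (3) holds in probability. Such an interval is contained, with probability tending to 1, in a nonrandom one satisfying (3).

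3° The theorem also holds when the window $(x,x+h]$ in (1) is replaced by the centered window $(x-h/2,x+h/2]$. This is checked at the end of §2.4.

For a single bandwidth sequence, almost sure laws of this type were obtained under additional conditions by Mack [13] and by Deheuvels and Mason [4]. Viallon [20] proved an almost sure uniform-in-bandwidth law for smoother densities and a narrower class of bandwidth ranges. The only earlier proof of Theorem 1 known to us is the one in [16]. It starts from a corollary of the uniform-in-bandwidth functional limit law of Deheuvels and Ouadah [5] for increments of the quantile process, and most of the difficulty lies in that law. It then uses the bounds of Deheuvels and Devroye [3] on maximal spacings, the Dvoretzky–Kiefer–Wolfowitz inequality [6], and a localization of the quantile density.

We need none of these results. Apart from calculus, our tools are the exponential representation of uniform order statistics, the law of large numbers, Chebyshev's inequality, Stirling's formula, and the maximal inequality for nonnegative supermartingales.

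The main simplification is in the upper bound for increments of a random walk. The usual argument puts the endpoints of the increments on a fine grid, and must then control the discretization error. Instead, we give the walk a small negative drift and reflect it at zero. A large increment over any short window forces the reflected walk to reach a high level, and a supermartingale bounds the probability of that event with the right constant.

The individual ingredients are classical. The reflected walk is the CUSUM process of Page [17]. The function $e^y-1-y$ in Lemma 1 is familiar from formulas for the mean time to a false alarm of that process (see Khan [9], Siegmund [19] and Moustakides [15]), and we claim no novelty for the lemma itself. Baron and Malov [1] give a closely related inequality, discussed in Remark 2. The independent blocks and geometric grid of §2.2 follow the tradition of Lévy [11], Erdős and Rényi [7], and Csörgő and Révész [2]. For the link between quantile increments and $k$-spacings, see Mason [14]. Our contribution is to show that the CUSUM bound, together with these devices, gives a direct proof over the whole range (3). Lemma 3 could also be derived from the Komlós–Major–Tusnády approximation [10] and Lévy's modulus of continuity, but that would leave the work to those two theorems.

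The maximal inequality is proved in §2.1 and applied to sums of exponential rv's in §2.2. Theorem 1 is deduced in §2.3 and §2.4.

## 2 Proofs

### 2.1 A Maximal Inequality

**Lemma 1** *Let $\xi_1,\xi_2,\dots$ be iid integrable rv's with $\mathbb Ee^{\xi_1}=1$ and $\mu:=-\mathbb E\xi_1\ge0$. Put $Z_0:=0$ and $Z_j:=\xi_1+\dots+\xi_j$. For all $n\ge1$ and $y>0$,*

$$
\mathbb P\Big(\max_{0\le i\le j\le n}(Z_j-Z_i)\ge y\Big)\le\frac{n\mu}{e^y-1-y}.\tag{5}
$$

**Proof.** The rv's $V_j:=\max_{0\le i\le j}(Z_j-Z_i)$ satisfy $V_0=0$ and $V_j=(V_{j-1}+\xi_j)\vee0$. The function $g(z):=e^z-1-z$ is nonnegative and vanishes at $0$, so that $g(V_j)\le g(V_{j-1}+\xi_j)$. Also, $\mathbb Eg(z+\xi_j)=g(z)+\mu$ for every $z$. Therefore

$$
g(V_j)+(n-j)\mu,\qquad 0\le j\le n,
$$

is a nonnegative supermartingale starting at $n\mu$. It reaches $[g(y),\infty)$ with probability at most $n\mu/g(y)$. Since $g$ increases on $[0,\infty)$, this gives (5). $\square$

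### 2.2 Increments of an Exponential Random Walk

From now on, (3) is in force and $n$ is large. *The symbols $\to$, $\sim$, $o(\cdot)$ and $o_{\mathbb P}(\cdot)$ refer to $n\to\infty$, and are uniform over bandwidths in $\mathcal H_n$ and over $x\in I$.* For $o_{\mathbb P}$, this means that the supremum is taken inside the probability. Set

$$
L(h):=\log(1/h),\qquad \sigma_n(h):=\{2nhL(h)\}^{1/2},\qquad \rho_n(h):=\frac{\sigma_n(h)}{nh}.
$$

By (3), we eventually have $\mathcal H_n\subset[1/n,1/e]$, so that $L(h)=\log_+(1/h)$ on $\mathcal H_n$, and

$$
L(h)\to\infty,\qquad nh\to\infty,\qquad \rho_n(h)^2\le\frac{2\log n}{na_n}\to0.\tag{6}
$$

Let $E_1,E_2,\dots$ be iid exponential rv's with mean 1. Put $S_0:=0$, $S_j:=E_1+\dots+E_j$ and $W_j:=S_j-j$. Fix $0<u<v<1$, and define, with $i$ and $j$ integers,

$$
\begin{aligned}
\omega_n(h)&:=\max\{|W_j-W_i|:0\le i\le j\le n,\ j-i\le\lceil nh\rceil\},\\
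\Delta_n^\pm(h)&:=\max_{nu\le i\le nv}\pm(W_{i+\lceil nh\rceil}-W_i).
\end{aligned}
$$

For large $n$ we have $nv+\lceil nb_n\rceil\le n$, and hence $\Delta_n^\pm\le\omega_n$ on $\mathcal H_n$.

**Lemma 2** *Fix $0<\varepsilon<1$. Under (3), for all large $n$ and every $h\in\mathcal H_n$,*

$$
\mathbb P\big(\omega_n(h)>(1+\varepsilon)\sigma_n(h)\big)\le h^\varepsilon,\tag{7}
$$

$$
\mathbb P\big(\Delta_n^\pm(h)<(1-\varepsilon)\sigma_n(h)\big)\le h^\varepsilon.\tag{8}
$$

**Proof.** Write $k:=\lceil nh\rceil\sim nh$, and abbreviate $L(h),\sigma_n(h),\rho_n(h)$ to $L,\sigma,\rho$. Note that $\rho\sigma=nh\rho^2=2L$. For $\theta<1$, let

$$
\psi(\theta):=\log\mathbb Ee^{\theta(E_1-1)}=-\theta-\log(1-\theta).
$$

This function is nonnegative, and $\psi(\theta)/\theta^2$ tends to $1/2$ as $\theta$ tends to $0$.

To prove (7), take $\theta=\pm\rho$ and $Z_j=\theta W_j-j\psi(\theta)$. Lemma 1 applies with $\mu=\psi(\theta)$, and (6) gives $k\mu\sim L$ and $n\mu\sim L/h$. If $0\le j-i\le k$ and $\pm(W_j-W_i)>(1+\varepsilon)\sigma$, then

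$$
Z_j-Z_i\ge y:=(1+\varepsilon)\rho\sigma-k\mu=(1+2\varepsilon+o(1))L.
$$

By (5), the probability that such a pair exists in $\{0,\dots,n\}$ is at most

$$
(1+o(1))\,Lh^{-1}e^{-y}=h^{2\varepsilon+o(1)}.
$$

Adding the bounds for the two signs gives (7).

To prove (8), we use the gamma distribution of $S_k$. The density of $W_k$ at $w>-k$ is

$$
\frac{(k+w)^{k-1}e^{-k-w}}{(k-1)!}=\frac{k^ke^{-k}}{k!}\cdot\frac{\exp\{-k\psi(-w/k)\}}{1+w/k}.
$$

By Stirling's formula, $k^ke^{-k}/k!\sim(2\pi k)^{-1/2}$. Consider the interval of those $w$ for which

$$
(1-\varepsilon)\sigma\le\pm w\le(1-\varepsilon)\sigma+\sqrt k.
$$

Since $\sqrt k=o(\sigma)$ and $\sigma=o(k)$, we have, uniformly on this interval, $w/k\to0$ and $k\psi(-w/k)\sim w^2/(2k)\sim(1-\varepsilon)^2L$. Integrating the density over it, we obtain

$$
p:=\mathbb P\big(\pm W_k\ge(1-\varepsilon)\sigma\big)\ge h^{(1-\varepsilon)^2+o(1)}.
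$$

There are $N\sim(v-u)/h$ multiples $i$ of $k$ in $[nu,nv]$, and the corresponding increments $W_{i+k}-W_i$ are independent copies of $W_k$. The probability in (8) is therefore at most

$$
(1-p)^N\le e^{-Np}\le\frac1{Np}\le h^{2\varepsilon-\varepsilon^2+o(1)}.
$$

As $2\varepsilon-\varepsilon^2>\varepsilon$, this proves (8). $\square$

**Remark 2** Theorem 4.1 of [1] bounds the probability in (5) by $e^{-y}\{1+n\mathbb E(1-e^{\xi_1})^+\}$. In the application above, that expectation is of order $\rho$, whereas $\mu$ is of order $\rho^2$. The smaller order is what gives (7) throughout the range (3).

The bounds of Lemma 2 can be summed along a geometric sequence of bandwidths, and this yields uniformity.

**Lemma 3** *Under (3), uniformly over $\lambda\in\mathcal H_n$,*

$$
\Delta_n^\pm(\lambda)=(1+o_{\mathbb P}(1))\,\sigma_n(\lambda)\qquad\text{and}\qquad\omega_n(\lambda)=(1+o_{\mathbb P}(1))\,\sigma_n(\lambda).\tag{9}
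$$

**Proof.** Fix $0<\varepsilon<1/9$, and let $\mathcal G_n:=\mathcal H_n\cap\{b_n(1-\varepsilon)^m:m=0,1,\dots\}$. The interval $[\varepsilon a_n,\varepsilon b_n]$ also satisfies (3), so (7) may be used at $\varepsilon h$. Moreover, $\sigma_n(\varepsilon h)\sim\sqrt\varepsilon\,\sigma_n(h)$. Thus, by Lemma 2, the inequalities

$$
\omega_n(h)\le(1+\varepsilon)\sigma_n(h),\qquad\omega_n(\varepsilon h)\le2\sqrt\varepsilon\,\sigma_n(h),\qquad\Delta_n^\pm(h)\ge(1-\varepsilon)\sigma_n(h)\tag{10}
$$

hold for both signs and all $h\in\mathcal G_n$, outside an event of probability at most

$$
4\sum_{h\in\mathcal G_n}h^\varepsilon\le\frac{4b_n^\varepsilon}{1-(1-\varepsilon)^\varepsilon}\to0.
$$

Given $\lambda\in\mathcal H_n$, choose $h\in\mathcal G_n$ with $(1-\varepsilon)h<\lambda\le h$. Then $0\le\lceil nh\rceil-\lceil n\lambda\rceil\le\lceil n\varepsilon h\rceil$, so that

$$
\Delta_n^\pm(h)-\omega_n(\varepsilon h)\le\Delta_n^\pm(\lambda)\le\omega_n(\lambda)\le\omega_n(h).
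$$

Since $tL(t)$ increases and $L(t)$ decreases on $(0,1/e]$, we also have $\sigma_n(\lambda)\le\sigma_n(h)\le(1-\varepsilon)^{-1/2}\sigma_n(\lambda)$. Hence (10) implies that, for all $\lambda\in\mathcal H_n$,

$$
1-3\sqrt\varepsilon\le\frac{\Delta_n^\pm(\lambda)}{\sigma_n(\lambda)}\le\frac{\omega_n(\lambda)}{\sigma_n(\lambda)}\le\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}.
$$

As $\varepsilon$ is arbitrarily small, (9) follows. $\square$

### 2.3 Proof of Theorem 1 - I: The Mass of the Window

We first study the probability content of the NN window,

$$
T_{n,\lambda}(x):=\mathbb F(x+R_{n,\lambda}(x))-\mathbb F(x),
$$

where $\mathbb F(\infty):=1$. We use the following standard representation (see, e.g., Pyke [18]).

**Fact 1** *Let $U_{j,n}:=S_j/S_{n+1}$ for $0\le j\le n+1$. Then $(U_{1,n},\dots,U_{n,n})$ has the law of the order statistics of $n$ iid uniform rv's on $(0,1)$.*

Let $Q(t):=\inf\{x:\mathbb F(x)\ge t\}$ for $0<t<1$, so that $Q(t)\le x$ if and only if $t\le\mathbb F(x)$. Statement (4) depends only on the law, for each $n$, of the order statistics $X_{1,n}\le\dots\le X_{n,n}$ of the sample. By Fact 1, we may therefore take $X_{j,n}=Q(U_{j,n})$. Under (H), $Q$ maps $(\mathbb F(A),\mathbb F(B))$ onto $(A,B)$, and is the inverse of $\mathbb F$ there.

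**Lemma 4** *Assume (H) and (3). With probability tending to 1, $x+R_{n,\lambda}(x)\in J$ for all $x\in I$ and $\lambda\in\mathcal H_n$. Moreover, uniformly over $\lambda\in\mathcal H_n$,*

$$
\sup_{x\in I}\pm\left\{\frac{T_{n,\lambda}(x)}{\lambda}-1\right\}=(1+o_{\mathbb P}(1))\,\rho_n(\lambda).\tag{11}
$$

**Proof.** Choose $u$ and $v$ in §2.2 with $\mathbb F(C)<u<v<\mathbb F(D)$. For $x\in I$ and $\lambda\in\mathcal H_n$, put $k:=\lceil n\lambda\rceil$ and $i:=n\mathbb F_n(x)$, so that

$$
U_{i,n}\le\mathbb F(x)<U_{i+1,n}.\tag{12}
$$

The strong law of large numbers gives

$$
\max_{0\le j\le n+1}|U_{j,n}-j/n|\to0\quad\text{almost surely}.\tag{13}
$$

Recall that $b_n\to0$ and $\mathbb F(D)<\mathbb F(B)$. By (12) and (13), we may work on an event, of probability tending to 1, on which

- $i+k\le n$ and $\mathbb F(x)<U_{i+k,n}<\mathbb F(B)$, for all $x\in I$ and $\lambda\in\mathcal H_n$;
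- $\mathbb F(C)<U_{j,n}<\mathbb F(D)$, and hence $X_{j,n}\in I$, for all $nu\le j\le nv$.

By (1), we then have $x+R_{n,\lambda}(x)=X_{i+k,n}\in J$, and so $T_{n,\lambda}(x)=U_{i+k,n}-\mathbb F(x)$. In view of (12),

$$
W_{i+k}-W_{i+1}-1\le S_{n+1}T_{n,\lambda}(x)-k\le W_{i+k}-W_i.
$$

When $x=X_{j,n}$ with $nu\le j\le nv$, we have $i=j$, and the right-hand inequality is an equality. It follows that

$$
\Delta_n^\pm(\lambda)\le\sup_{x\in I}\pm\{S_{n+1}T_{n,\lambda}(x)-k\}\le\omega_n(\lambda)+1.\tag{14}
$$

By Lemma 3, the middle term is $(1+o_{\mathbb P}(1))\sigma_n(\lambda)$. This stays true when $k$ is replaced by $\lambda S_{n+1}$, because Chebyshev's inequality gives

$$
\frac{|k-\lambda S_{n+1}|}{\sigma_n(\lambda)}\le\frac1{\sigma_n(\lambda)}+\frac{|S_{n+1}-n|}{\sqrt n}\left\{\frac{\lambda}{2L(\lambda)}\right\}^{1/2}=o_{\mathbb P}(1).
$$

Dividing by $\lambda S_{n+1}=(1+o_{\mathbb P}(1))n\lambda$, we obtain (11). $\square$

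### 2.4 Proof of Theorem 1 - II: From Mass to Density

**Proof of Theorem 1.** Write $R$, $R_n$ and $T$ for $R_\lambda(x)$, $R_{n,\lambda}(x)$ and $T_{n,\lambda}(x)$, and set $G_x(h):=\mathbb F(x+h)-\mathbb F(x)$. Thus $G_x(R_n)=T$. As soon as $b_n<\mathbb F(B)-\mathbb F(D)$, we also have $x+R\in J$ and $G_x(R)=\lambda$.

By Lemma 4 and (6), $T/\lambda=1+o_{\mathbb P}(1)$, and we may assume that $x+R_n\in J$. Hence

$$
R\vee R_n\le\frac{\lambda\vee T}{\min_Jf}=o_{\mathbb P}(1).
$$

The mean value theorem provides three values $c_1,c_2,c_3$ of $G_x'(\cdot)/f(x)$ on $[0,R\vee R_n]$ such that

$$
\lambda=c_1f(x)R,\qquad T=c_2f(x)R_n,\qquad\lambda-T=c_3f(x)(R-R_n).
$$

Each of them is $1+o_{\mathbb P}(1)$, since $f$ is uniformly continuous and bounded away from $0$ on $J$. Therefore, uniformly over $x\in I$ and $\lambda\in\mathcal H_n$,

$$
\frac{f_{n,\lambda}(x)-M_\lambda(x)}{f(x)}=\frac{\lambda(R-R_n)}{f(x)RR_n}=\frac{c_1c_2}{c_3}\cdot\frac\lambda T\left(1-\frac T\lambda\right)=1-\frac T\lambda+o_{\mathbb P}(\rho_n(\lambda)),
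$$

where the last step uses (11) with both signs. Multiply by $\pm1/\rho_n(\lambda)$ and take the supremum over $x\in I$. Then (11), with the opposite sign, gives (4). $\square$

**Proof of Remark 1, 3°.** For centered windows, the empirical radius in (1) becomes $2d$, where $d$ is the $k$-th smallest of the distances $|X_{j,n}-x|$ and $k=\lceil n\lambda\rceil$. The mass of the window becomes $T=\mathbb F(x+d)-\mathbb F(x-d)$. By (13), with probability tending to 1, the $k+1$ nearest observations on each side of $x$ lie in $(A,B)$, for all $x\in I$ and $\lambda\in\mathcal H_n$.

The interval $[x-d,x+d]$ contains at least $k$ observations, and its interior contains at most $k-1$. It therefore contains some $[X_{j,n},X_{j+k-1,n}]$, and is contained in some $[X_{l,n},X_{l+k,n}]\subset(A,B)$. This gives $|S_{n+1}T-k|\le\omega_n(\lambda)+1$.

If $x$ is the midpoint of $[X_{j,n},X_{j+k,n}]$, where $nu\le j\le nv$, then $[x-d,x+d]$ is exactly that interval. By (13), all these midpoints lie in $I$ with probability tending to 1. Thus (14) holds again, and so does (11). The proof of Theorem 1 now applies with $G_x(h):=\mathbb F(x+h/2)-\mathbb F(x-h/2)$, whose derivative is $\{f(x+h/2)+f(x-h/2)\}/2$. $\square$
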